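# The Wishart planted ensemble just above α = 1: A free-energy barrier at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wishart planted ensemble is an Ising benchmark whose ground state solves $\alpha N$ random linear equations. Its instances are regarded as easy for thermal algorithms when $\alpha>1$, because the mean-field paramagnet becomes unstable toward the planted state at $T_u=\alpha-1$. We ask whether this instability really occurs, and answer rigorously for the Gaussian ensemble as $N\to\infty$. For every $\alpha<\alpha_0\approx1.1409$ it does not. The states orthogonal to the planted solution lie in a free-energy well of extensive depth at all temperatures, including zero, although for $\alpha>1$ a single eigenvector reveals the solution. Parallel tempering started in equilibrium within the well, and balanced simulated tempering started at random, then need exponential time. The bound is nearly sharp: for $\alpha\ge7/6$ the instability occurs exactly at $T_u$. The proof bounds the response of the uncorrelated phase by its energy, without computing its free energy or assuming replica symmetry. We also prove that the mean-field equilibrium free energy is exact for all $\alpha$ and $T>0$, and that the transition is of first order only for $\alpha<3$.

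## I. Introduction

A planted benchmark is useful to the extent that one knows which of its instances are hard, and for which algorithms. The Wishart planted ensemble (WPE) of Hamze, Raymond, Pattison, Biswas, and Katzgraber [1] comes with a simple account of this kind, and has become a standard test for Ising solvers [2,3]. Its couplers are built from $\alpha N$ Gaussian vectors orthogonal to a planted state. The Thouless-Anderson-Palmer (TAP) analysis of Ref. [1] finds that the paramagnet is locally stable at every temperature when $\alpha<1$, and unstable below $T_u=\alpha-1$ when $\alpha>1$. In the second case, local search is expected to descend to the solution.

The value $\alpha=1$ is also where the planted state separates from the bulk spectrum of the couplers. It is the spectral threshold of the negatively spiked Wishart model [4,5], of which the WPE is the noiseless limit. Thermal and spectral methods thus appear to share one threshold.

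There is a reason to doubt this. Orthogonally to the planted state, the WPE behaves like the anti-Hopfield model [6], which freezes into a glass at a positive temperature. But $T_u\to0$ as $\alpha\downarrow1$, so the paramagnet whose instability is being predicted may no longer exist. The glass was noted in Ref. [1], where it was expected to have little effect on the barrier. We ask whether the phase that actually occupies zero overlap, glassy or not, ever becomes unstable toward the planted state.

Our main result, Theorem 2, is an energy criterion. If the lowest energy per spin at zero overlap exceeds $-1/2$, then zero overlap is a strict local minimum of the free energy at every temperature. The criterion holds for $\alpha<\alpha_0$, where $\alpha_0>1$ solves

$$
\alpha_0\ln\frac{\alpha_0}{\alpha_0-1}=1+2\ln2,\qquad \alpha_0\approx1.1409. \tag{1}
$$

Theorem 3 shows that the predicted instability does occur for $\alpha\ge7/6$. The end of the regime that is stable at all temperatures is therefore located between $1.14$ and $1.17$. The failure of mean-field theory concerns only metastable states: Theorem 1 shows that its equilibrium free energy is always exact.

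The idea that glassy states obstruct sampling where other algorithms succeed is due to earlier, nonrigorous work [7,8]. The closest is that of Angelini and Ricci-Tersenghi [9]. They conjecture, for planted coloring, that annealing succeeds only if it meets the paramagnetic instability before the dynamical glass transition. For the WPE itself, Ghimenti *et al.* [10] give a replica analysis of a soft-spin version and find a spin-glass phase even where spectral recovery works.

Rigorous barriers are known for tensor principal component analysis (PCA) [11], sparse PCA [12], and planted cliques [13]. Tsirkas, Wang, and Zadik [14] exhibit a Gaussian additive model whose quenched and annealed overlap profiles disagree about hardness. Nearest to us in method, Gamarnik, Jagannath, and Sen [15] use a Parisi formula to prove an overlap gap for a sufficiently sparse planted submatrix, below the spectral threshold. We are not aware of an earlier proof of a barrier at all temperatures *above* the spectral threshold for a pairwise model with a dense planted state. The difficulty is that two glassy free energies must be compared when neither is known. We do this through a self-consistency inequality, using the structure theory of the Ghirlanda-Guerra identities [16–19].

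Section II defines the model. Section III presents the thermodynamic results and Sec. IV their consequences for tempering algorithms. Section V discusses what remains open. The two longer calculations are in the Appendix.

## II. The ensemble and its overlap profile

### A. Definitions

Fix $\alpha>0$ and let $M=\lfloor\alpha N\rfloor$. By gauge symmetry we take the planted state to be $t=(1,\dots,1)$. Let $G$ be an $N\times M$ standard Gaussian matrix, and put

$$
P=I-\frac{tt^T}{N},\qquad W=\sqrt{\frac N{N-1}}\,PG .
$$

The coupler matrix $J$ is $-WW^T/N$ with its diagonal set to zero. For $s\in\{\pm1\}^N$,

$$
H(s)=-\tfrac12s^TJs=E(s)-\frac{\operatorname{Tr}WW^T}{2N},\qquad E(s)=\tfrac12|y(s)|^2,\qquad y(s)=\frac{W^Ts}{\sqrt N}.
$$

The subtracted constant is $\alpha N/2+o(N)$. We work with $E$, which vanishes at $\pm t$. The $M$ coordinates of the residual $y$ are independent centered Gaussian processes with covariance

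$$
Q_{12}=\mathbb E\,y_\mu(s^1)y_\mu(s^2)=\frac{s^1\cdot Ps^2}{N-1}.
$$

The overlap with the planted state is $m(s)=s\cdot t/N$, and $Q_{11}=1-m(s^1)^2+O(1/N)$. For $m\in[-1,1]$, let $\mathcal S_m$ be the slice of states whose overlap is the attainable value nearest to $m$, with ties broken upward. Define

$$
Z(\beta,m)=\sum_{s\in\mathcal S_m}e^{-\beta E(s)},\qquad \psi_N(\beta,m)=\frac1N\mathbb E\ln Z(\beta,m).
$$

The free energy at overlap $m$ is $-\psi_N/\beta$. The entropy of a spin with mean $m$ is

$$
S(m)=\ln2-\mathcal I(m^2),\qquad \mathcal I(r)=\sum_{k\ge1}\frac{r^k}{2k(2k-1)} .
$$

A Gaussian integral gives, uniformly in $m$,

$$
\frac1N\ln\mathbb EZ(\beta,m)\to\phi(m)=S(m)-\frac\alpha2\ln\big[1+\beta(1-m^2)\big]. \tag{2}
$$

The function $-\phi/\beta$ is the TAP profile $\tilde f$ of Ref. [1]. With $\gamma=\beta/(1+\beta)$,

$$
\phi(m)-\phi(0)=\sum_{k\ge1}\frac{m^{2k}}{2k}\Big(\alpha\gamma^k-\frac1{2k-1}\Big). \tag{3}
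$$

The quadratic term changes sign at $\alpha\gamma=1$, that is, at $T=T_u$.

### B. Elementary estimates

The variable $K=\|W\|^2/N$ has bounded moments, and is bounded by a constant outside an event of exponentially small probability. We have $E\le KN/2$, and $|E(s)-E(s')|\le2K\sqrt{Nk}$ for states at Hamming distance $k$. For slices that are $k$ flips apart, it follows that

$$
\Big|\min_{\mathcal S_m}E-\min_{\mathcal S_{m'}}E\Big|\le2K\sqrt{Nk},\qquad
\Big|\ln\frac{Z(\beta,m)}{Z(\beta,m')}\Big|\le\ln\binom Nk+2\beta K\sqrt{Nk}. \tag{4}
$$

For fixed $\beta$, every sequence of sizes therefore has a subsequence along which $\psi_N(\beta,\cdot)$ converges uniformly to an even continuous function. We call such a function a *limit profile*.

On the convex set $\{\|G\|\le C\sqrt N\}$, each $E(s)$ is an $O(\sqrt N)$-Lipschitz function of $G$. By Gaussian concentration, $N^{-1}\ln Z(\beta,m)$ and $N^{-1}\min_{\mathcal S_m}E$ deviate from their means by any fixed amount only with exponentially small probability. Together with Jensen's inequality, this gives the usual second-moment principle [20]:

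$$
\Pr\big[Z(\beta,m)\ge e^{N\phi(m)-o(N)}\big]\ge e^{-o(N)}\quad\Longrightarrow\quad\psi_N(\beta,m)\to\phi(m). \tag{5}
$$

### C. Spectral recovery

We recall why instances with $\alpha>1$ are easy for nonlocal methods. Write $J=D-WW^T/N$ with $D$ diagonal. With high probability, all $|D_{ii}-\alpha|$ and all $|J_{ij}|$ are $O(\sqrt{\ln N/N})$. Also, $WW^T/N$ annihilates $t$, and its other eigenvalues are at least $(\sqrt\alpha-1)^2-o(1)$.

The top unit eigenvector of $J$ is thus within $O(\sqrt{\ln N/N})$ of $\pm t/\sqrt N$, so its sign vector $\hat s$ has $O(\ln N)$ errors. Since $Jt=Dt$, we obtain $\operatorname{sgn}(J\hat s)=\pm t$.

## III. Thermodynamic properties

### A. Equilibrium free energy

**Theorem 1.** *For every $\alpha>0$ and $0\le\beta<\infty$,*

$$
\frac1N\ln\sum_se^{-\beta E(s)}\to\max_m\phi(m)
$$

*in probability, and under the Gibbs measure $m(s)$ concentrates on the set of maximizers. On cooling, the overlap leaves zero with a jump if $\alpha<3$. If $\alpha\ge3$, it does so continuously, at $T=\alpha-1$.*

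*Proof.* Let $|m|<1$ and $v=1-m^2$. Consider pairs in $\mathcal S_m$ with a given $\rho=Q_{12}/Q_{11}$, which takes at most $N+1$ values. At a uniformly chosen site $i$, the conditional mean of $s_i^2$ (second replica) given $s_i^1$ is $m+\rho(s^1_i-m)$. Its mean square is $\mu^2=m^2+v\rho^2$. By the chain rule for entropy and the convexity of $\mathcal I$, the number of such pairs is at most

$$
\exp N\big[S(m)+S(\mu)+o(1)\big]. \tag{6}
$$

Each contributes $\Delta^{-M/2}e^{o(N)}$ to $\mathbb EZ^2$, where

$$
\Delta=1+2\beta v+\beta^2v^2(1-\rho^2)\ge(1+\beta v)\big[1+\beta v(1-\rho^2)\big].
$$

Since $v(1-\rho^2)=1-\mu^2$, we get

$$
\mathbb EZ(\beta,m)^2\le\exp N\big[\phi(m)+\max\phi+o(1)\big].
$$

The maximizers of $\phi$ lie in $(-1,1)$. At any of them, the Paley-Zygmund inequality and Eq. (5) give $\psi_N\to\max\phi$. Concentration, and Markov's inequality on each slice, prove the first sentence.

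For $m\ne0$, Eq. (3) is strictly increasing in $\gamma$. Let $\gamma_c$ be the largest $\gamma$ for which it is nonpositive for all $m$. Taking $m=1$ shows that $\gamma_c<1$.

If $\alpha\ge3$ and $\gamma=1/\alpha$, all coefficients in Eq. (3) are nonpositive, and those with $k\ge3$ are negative. Hence $\gamma_c=1/\alpha$, zero is the only maximizer there, and the maximizers tend to zero as $\gamma\downarrow\gamma_c$.

If $\alpha<3$, then $\alpha\gamma_c<1$. This is immediate for $\alpha\le1$. For $1<\alpha<3$ it holds because the quartic coefficient is positive at $\gamma=1/\alpha$. Thus $\phi(m)<\phi(0)$ on a fixed punctured neighborhood of zero for all $\gamma$ near $\gamma_c$, and the maximizers jump. ∎

The transition was described in Ref. [1] as being of first order for every finite $\alpha$. The first-order line in fact ends at the tricritical point $(\alpha,T)=(3,2)$.

### B. Stability of zero overlap

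Define the lowest energy density at zero overlap,

$$
e_0(\alpha)=\liminf_{N\to\infty}\frac1N\mathbb E\min_{s\in\mathcal S_0}E(s).
$$

In terms of the Hamiltonian $H$, this density is $e_0-\alpha/2$.

**Theorem 2.** *Suppose that*

$$
e_0(\alpha)-\frac\alpha2>-\frac12. \tag{7}
$$

*This holds for all $0<\alpha<\alpha_0$. Then there are $c,\delta>0$, depending only on $\alpha$, with the following property. For every $\varepsilon>0$, with probability tending to one,*

$$
\frac1N\ln\frac{Z(\beta,m)}{Z(\beta,0)}\le-(1+\beta)(cm^2-\varepsilon) \tag{8}
$$

*simultaneously for all $\beta\ge0$ and $|m|\le\delta$. In particular, letting $\beta\to\infty$,*

$$
\min_{\mathcal S_m}E\ge\min_{\mathcal S_0}E+N(cm^2-\varepsilon).
$$

The last inequality is an overlap gap. The states with energy at most $\min_{\mathcal S_0}E+c\delta^2N/8$ include $\pm t$ and a state of $\mathcal S_0$, but none with $\delta/2\le|m|\le\delta$.

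**Theorem 3.** *There are absolute constants $\varepsilon_1,\delta_1>0$ such that $\psi_N(\beta,m)\to\phi(m)$ whenever $\alpha\ge7/6$, $|m|\le\delta_1$, and $\alpha\beta/(1+\beta)\le1+\varepsilon_1$. For these $\alpha$, zero overlap is therefore a strict local minimum of the limiting free energy for $T>T_u$, and a strict local maximum for $T$ slightly below $T_u$.*

Theorem 3 is proved in Appendix B. If $\alpha_c$ is the supremum of the $\alpha$ for which the conclusion of Theorem 2 holds, the two results give

$$
1.1408<\alpha_c\le\tfrac76<1.1667. \tag{9}
$$

Both constants in Theorem 2 have a physical meaning. The paramagnet has $H/N=-\alpha\gamma/2$, so for every $\alpha>1$ its predicted instability occurs at energy density $-1/2$. Condition (7) says that no uncorrelated state lies that low. The number $\alpha_0$ is where the paramagnetic entropy, evaluated at $T_u$, vanishes.

### C. Origin of the barrier

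We probe the slope of a limit profile by holding the overlap in place with an external potential. The next statement says that the force required is always directed away from zero.

**Proposition 4.** *Assume (7). There are $c\in(0,1)$ and $\delta\in(0,1/3)$, depending only on $\alpha$, such that the following holds for every $\beta\in(0,\infty)$. Let $\psi$ be a limit profile and let $U\in C^2[-1,1]$. If $\psi+U$ has a unique maximizer $\lambda$, and $0<\lambda\le2\delta$, then*

$$
U'(\lambda)\ge3c(1+\beta)\lambda .
$$

The proof is in Appendix A. In outline, the overlap obeys a cavity equation $\lambda=A(h+\kappa\lambda)$, where $h=U'(\lambda)/\beta$ is the applied field and $\kappa\lambda$ is the field due to planting. Whatever the pattern of replica symmetry breaking, the gain $\kappa A'$ of this feedback loop is at most $-2H/N$. Under (7) the gain is below one, so a small overlap cannot sustain itself.

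*Proof of Theorem 2.* We first verify (7) for $\alpha<\alpha_0$. The variable $|y(s)|^2/Q_{11}$ is $\chi^2_M$, and

$$
\Pr(\chi_M^2\le xM)\le e^{-M(x-1-\ln x)/2},\qquad0<x<1 .
$$

A union bound gives $e_0\ge\alpha x_1/2>0$, where $x_1\in(0,1)$ solves $\alpha(x_1-1-\ln x_1)=2\ln2$. This proves (7) for $\alpha\le1$. For $\alpha>1$ it suffices that $x_1>1-1/\alpha$, which is equivalent to $\alpha\ln[\alpha/(\alpha-1)]>1+2\ln2$. The left side decreases in $\alpha$, so this is the condition $\alpha<\alpha_0$.

Now assume (7), fix $\beta>0$ and a limit profile $\psi$, and put $f(m)=\psi(m)+c(1+\beta)m^2$. Suppose that $f(b)>f(0)$ for some $b\in(0,\delta]$. By continuity, $f<f(b)$ on some interval $[-a,0]$ with $a>0$. Set

$$
V(m)=-R\big[(-m)_+^3+(m-\delta)_+^3\big].
$$

For large $R$, any maximizer $\lambda$ of $f+V$ lies in $(0,2\delta)$. It is the unique maximizer of $\psi+U$ for

$$
U(m)=c(1+\beta)m^2+V(m)-(m-\lambda)^2 .
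$$

But $U'(\lambda)\le2c(1+\beta)\lambda$, contradicting Proposition 4. Hence every limit profile satisfies $\psi(m)\le\psi(0)-c(1+\beta)m^2$ on $[-\delta,\delta]$. Concentration gives Eq. (8) for each fixed $\beta>0$, simultaneously on all these slices.

When $K$ is bounded, the function $\ln Z(\beta,m)/[N(1+\beta)]$ is Lipschitz in $\beta$, uniformly in $m$ and $N$. It also differs from $-N^{-1}\min_{\mathcal S_m}E$ by at most $(\ln2+K/2)/(1+\beta)$. Finitely many values of $\beta$ therefore control all $\beta\ge0$ to any prescribed accuracy. ∎

## IV. Hardness for tempering algorithms

Let $\mathcal B=\{s:|m(s)|<\delta/2\}$ be the well, and let $Z_{\mathcal B}(\beta)$ be the partition function restricted to it. Call a move *local* if it flips at most $\delta N/4$ spins. We consider two families of Markov chains. Each uses $L\le e^{o(N)}$ inverse temperatures $\beta_l\in[0,\infty)$, which may depend on $N$ and on the instance.

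*Parallel tempering, started in the well.* Each step preserves the product of the $L$ Gibbs measures, and either permutes the replicas or moves them locally. The initial law is this product conditioned on $\mathcal B^L$. The case $L=1$ includes Metropolis and heat-bath dynamics.

*Balanced simulated tempering, started at random.* The state is a pair $(s,l)$. Each step moves $s$ locally, may change $l$, and preserves the measure $\omega_le^{-\beta_lE(s)}$. We take $\beta_1=0$ and $\omega_1=2^{-N}$, and start at $l=1$ with $s$ uniform. Balanced means that $\sum_l\omega_lZ_{\mathcal B}(\beta_l)\le e^{o(N)}$. This covers the usual weights, the inverse partition functions. It also covers $\omega_l=1/Z_{\mathcal B}(\beta_l)$ for $l>1$, which give all temperatures asymptotically equal weight inside the well.

**Corollary 5.** *Let $\alpha<\alpha_0$ and $c_1=c\delta^2/8$. With probability tending to one over the instance, every chain in these two families leaves $\mathcal B$ within $k\ge1$ steps with probability at most $ke^{-c_1N+o(N)}$.*

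*Proof.* This is a standard bottleneck argument [11,15]. Let $\mathcal D=\{s:\delta/2\le|m(s)|\le\delta\}$. A local move out of $\mathcal B$ lands in $\mathcal D$. By Eq. (8), $Z_{\mathcal D}(\beta)\le e^{-c_1N}Z_{\mathcal B}(\beta)$ for all $\beta$. A law dominated by an invariant measure remains so at all times.

For parallel tempering, normalize the invariant measure to give $\mathcal B^L$ mass one. The first exit lands in $(\mathcal B\cup\mathcal D)^L\setminus\mathcal B^L$, whose mass is at most $(1+e^{-c_1N})^L-1$.

For simulated tempering, the mass of $\{s\in\mathcal D\}$ is $\sum_l\omega_lZ_{\mathcal D}(\beta_l)\le e^{-c_1N+o(N)}$. The starting point lies outside $\mathcal B$ with probability at most $2e^{-\delta^2N/8}$.

In both cases, a union bound over the steps finishes the proof. ∎

For $1<\alpha<\alpha_0$, these chains thus need exponential time on instances that the method of Sec. II C solves in polynomial time.

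## V. Discussion

The WPE has three distinguished values of $\alpha$. The planted eigenvector separates at $\alpha=1$. Stability of zero overlap at all temperatures ends at the value $\alpha_c$ bounded in Eq. (9). The equilibrium transition becomes continuous at $\alpha=3$.

The window $1<\alpha<\alpha_0$ gives pairwise instances with a known ground state, a proven barrier, and a fast classical solution. A solver that is efficient there must evade the barrier, but it has not thereby done anything classically difficult. The barrier also survives rounding: a perturbation of $J$ with operator norm $o(1)$ changes all energies by $o(N)$ and leaves Eq. (8) intact.

Our results are asymptotic, and the constants $c$ and $\delta$ produced by the proof are small. We make no claim about sizes of a few hundred spins. Corollary 5 does not cover simulated annealing or parallel tempering from a random start, which may remain far from equilibrium within the well. Theorem 3 does not show that such algorithms succeed for $\alpha\ge7/6$, and the scenario of Ref. [9] suggests that their threshold is larger than $\alpha_c$. That threshold and the exact value of $\alpha_c$ remain to be determined.

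## VI. Appendix

### A. Cavity proof of Proposition 4

Since $0<e_0\le\alpha/2$, assumption (7) lets us fix $x_0\in(0,1)$ with $\alpha-1<\alpha x_0<2e_0$. Put

$$
\eta=1-\alpha(1-x_0)\in(0,1).
$$

By Eq. (4) and concentration, we can take $\delta<1/3$ so small that, with high probability,

$$
|y(s)|^2\ge x_0M\quad\text{whenever }|m(s)|\le3\delta. \tag{10}
$$

We will reduce $\delta$ once more in step 7. Fix $\beta,\psi,U,\lambda$ as in the proposition and set $h=U'(\lambda)/\beta$. Limits are taken along the subsequence defining $\psi$, refined as needed. Constants in steps 1–5 may depend on $\beta$ and $U$.

#### 1. The full and cavity systems

We add a perturbation that couples to the residual $y$. Let

$$
\nu(y)=\frac{(y,\sqrt M)}{\sqrt{|y|^2+M}},
$$

a unit vector in $\mathbb R^{M+1}$. Let $g_k$ be independent standard Gaussian $k$-tensors on this space, independent of $W$. For parameters $\xi_k\in[0,3]$, define

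$$
p(y)=\sum_{k\ge0}\xi_kX_k(y),\qquad X_0=N^{-1/4}|y|^2,\qquad X_k=N^{3/8}2^{-k}\,g_k\cdot\nu(y)^{\otimes k}\quad(k\ge1).
$$

By the Sudakov-Fernique inequality, the injective norms satisfy $\mathbb E\|g_k\|\le k\sqrt{M+1}$. By Gaussian concentration, $\Lambda=1+N^{-1/2}\sum_kk^22^{-k}\|g_k\|$ then has bounded moments and is bounded outside an exponentially rare event. Since $\|D\nu\|\le M^{-1/2}$ and $\|D^2\nu\|\le C/M$, for all $y$ we have

$$
\frac{|p(y)|}{N+|y|^2}+\frac{|\nabla p(y)|}{\sqrt N+|y|}+\|\nabla^2p(y)\|\le C\Lambda N^{-1/8}. \tag{11}
$$

The *full system*, with Gibbs average $\langle\cdot\rangle$, has weights

$$
\exp\Big[-\frac\beta2|y(s)|^2+p(y(s))+NU(m(s))\Big]. \tag{12}
$$

Its law is invariant under permutations of the sites.

Write $s=(\sigma,s_N)$, and let $m_0(\sigma)$ be the mean of the $N-1$ spins of $\sigma$. Let $w\in\mathbb R^M$ be the last row of $W$, and put $y_0(\sigma)=W^T(\sigma,m_0)/\sqrt N$. With $a=s_N-m_0$,

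$$
y(s)=y_0(\sigma)+\frac{a\,w}{\sqrt N},\qquad m(s)=m_0+\frac aN. \tag{13}
$$

The vector $w$ is standard Gaussian. It is independent of the whole process $y_0$, because the last coordinate of $P(\sigma,m_0)$ is zero. The *cavity system*, with average $\langle\cdot\rangle_0$, has the weights (12) with $(y,m)$ replaced by $(y_0,m_0)$.

By Eq. (11) and concentration, the total weight (12) of $\mathcal S_m$ is $\exp N[\psi(m)+U(m)+o(1)]$, uniformly in $m$, with high probability. The logarithms of the full and cavity weights differ by $O(\sqrt N)$ with high probability. Hence the overlap tends to $\lambda$ in probability in both systems.

#### 2. Overlaps of the residuals

For replicas of the cavity system, let $Y_{ll'}=y_0(\sigma^l)\cdot y_0(\sigma^{l'})/M$. We follow the perturbation argument of Ref. [18, Sec. 3.2].

Let $\varphi$ be the logarithm of the cavity partition function. It is convex in each $\xi_k$. The Gaussian Poincaré inequality and Eq. (11) give $\operatorname{Var}\varphi\le CN$. Moreover, $0\le\partial_{\xi_k}\mathbb E\varphi\le CN^{3/4}$. This is direct for $k=0$, and follows from integration by parts in $g_k$ for $k\ge1$.

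Integrating $\partial^2_{\xi_k}\mathbb E\varphi$ over $\xi_k\in[1,2]$ bounds the averaged thermal variance of $X_k$ by $CN^{3/4}$. By convexity, $\langle X_k\rangle_0=\partial_{\xi_k}\varphi$ lies between the left and right difference quotients of $\varphi$ with step $r$. Its averaged disorder fluctuation is therefore at most $C(\sqrt N/r+rN^{3/4})$. Taking $r=N^{-1/8}$ gives

$$
\int_1^2\mathbb E\big\langle\big|X_k-\mathbb E\langle X_k\rangle_0\big|\big\rangle_0\,d\xi_k\le CN^{5/8}.
$$

We may thus choose deterministic $\xi_k=\xi_k(N)\in[1,2]$ for which the integrand is $o(N^{3/4})$ for every fixed $k$.

Pass to a subsequence along which the array $Y$ converges in law under $\mathbb E\langle\cdot\rangle_0$. The case $k=0$ shows that its limiting diagonal is a constant $x$, and $x\ge x_0$ by Eqs. (10) and (13).

For $k\ge1$, multiply $X_k$ by a bounded continuous function of the overlaps and integrate by parts in $g_k$, conditionally on $W$. This yields the Ghirlanda-Guerra identities [16] for all powers of

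$$
\nu(y_0(\sigma^l))\cdot\nu(y_0(\sigma^{l'}))=\frac{1+Y_{ll'}}{1+x}+o(1).
$$

The identities are unchanged by an affine map, so they hold for the limiting array $Y$. Explicitly, if $\zeta$ is the law of $Y_{12}$, then given the first $n\times n$ block, $Y_{1,n+1}$ has law $n^{-1}(\zeta+\sum_{l=2}^n\delta_{Y_{1l}})$.

We use three known facts [17–19]. The first two apply to any positive semidefinite array that is invariant in law under permutations of the replicas, has constant diagonal $x$, and satisfies these identities.

(F1) *Talagrand's positivity principle.* Almost surely $Y_{12}\ge0$.

(F2) *Cascade approximation, a consequence of Panchenko's ultrametricity theorem.* Let $\zeta_j\to\zeta$ be finitely supported laws on $[0,x]$. The overlap arrays of the Ruelle cascades with overlap laws $\zeta_j$, with diagonal set to $x$, converge in law to $Y$.

(F3) *Cascade recursion.* Let $z$ be a centered Gaussian field with covariance $\alpha Y$ on the $j$th cascade, and let $f$ be Lipschitz. Then $\beta^{-1}\mathbb E\ln\langle e^{\beta f(z)}\rangle=\Phi(0,0)$, where

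$$
\partial_q\Phi+\frac\alpha2\Big[\partial_z^2\Phi+\beta\zeta_j([0,q])(\partial_z\Phi)^2\Big]=0,\qquad\Phi(x,z)=f(z). \tag{14}
$$

#### 3. Restoring the last spin

Let $z(\sigma)=w\cdot y_0(\sigma)/\sqrt N$. Given the cavity system, this is a Gaussian field with covariance $(M/N)Y$. By Eq. (13), the ratio of the full weight to the cavity weight is $e^B$, where

$$
B=-\beta az-\frac{\beta a^2|w|^2}{2N}+\Big[p\Big(y_0+\frac{aw}{\sqrt N}\Big)-p(y_0)\Big]+aU'(m_0)+O(1/N).
$$

In this step and in step 5, we condition on the event that $\Lambda$ and $\max_\sigma|y_0|^2/N$ are bounded by a large constant. This event is independent of $w$. Its complement is exponentially rare and contributes $o(1)$ to the averages below.

By Eq. (11), the bracket is a conditionally Gaussian variable of variance $O(N^{-1/4})$, plus $O(N^{-1/8}|w|^2/N)$. Define

$$
B_{\tau,b}=\beta\big[(\tau-s_N)z+(\alpha\tau+b)s_N\big].
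$$

Up to a deterministic constant, $B-B_{\lambda,h}\to0$ in every $L^r$ of $\mathbb E\langle\cdot\rangle_0$, for both values of $s_N$. Both variables have bounded exponential moments of any fixed order for large $N$. Normalizing denominators are controlled by Jensen's inequality, $\langle e^B\rangle_0^{-r}\le\langle e^{-rB}\rangle_0$.

Hölder's inequality now has two consequences. First, $B$ may be replaced by $B_{\lambda,h}$ in limiting averages of observables with bounded moments. Second, events of vanishing probability in the cavity system also have vanishing probability in the full system. The full overlaps $y(s^l)\cdot y(s^{l'})/M$ differ from the cavity ones by $o(1)$, and we denote them by $Y_{ll'}$ too. Thus $Y_{11}\to x$ and $Y_{12}\ge-o(1)$ in probability in both systems.

#### 4. Bounding the response by the energy

Define the responses

$$
\theta=\lim\beta\,\mathbb E\langle Y_{11}-Y_{12}\rangle_0=\beta\int_0^x\zeta([0,q])\,dq,\qquad
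\theta'=\lim\beta\,\mathbb E\langle Y_{11}-Y_{12}\rangle .
$$

Integrate by parts in each Gaussian process $y_\mu$ and sum over $\mu$. Using Eq. (11) for the terms containing $\nabla p$, we get

$$
\mathbb E\langle Y_{11}\rangle=\mathbb E\langle Q_{11}\rangle-\beta\,\mathbb E\langle Q_{11}Y_{11}-Q_{12}Y_{12}\rangle+O(N^{-1/8}).
$$

In the limit, $Q_{11}=1-\lambda^2$, $Q_{12}\le1-\lambda^2$, and $Y_{12}\ge0$. Therefore $x\le(1-\lambda^2)(1-\theta')$. The same calculation applies to the cavity system, with $Q$ the covariance of $y_0$. Since $x\ge x_0$,

$$
0\le\theta\le1-x_0,\qquad\theta'\le1-x_0. \tag{15}
$$

#### 5. The cavity equations

Consider

$$
\mathcal P_N(\tau,b)=\frac1\beta\,\mathbb E\ln\Big\langle\sum_{s_N=\pm1}e^{B_{\tau,b}}\Big\rangle_0 .
$$

This is a continuous functional of the law of the bounded array $Y$. Indeed, after truncating $z$ and approximating the logarithm by a polynomial, it becomes the expectation of a continuous function of finitely many overlaps [18, Ch. 1]. Hence $\mathcal P_N$ has a limit $\mathcal P$. By (F2), $\mathcal P$ is also the limit of the corresponding cascade functionals $\mathcal P^{(j)}$. Derivatives up to third order are locally bounded, uniformly in $N$ and $j$, by the moment bounds of step 3. Both convergences therefore hold together with first and second derivatives.

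Let $\Phi_j$ solve Eq. (14) with terminal value $\beta^{-1}\ln(2\cosh\beta z)$, and put $A_j(u)=\partial_z\Phi_j(0,u)$. After the change of sign $z\to-z$, (F3) evaluates $\mathcal P^{(j)}(\tau,b)$ from the terminal value

$$
\beta^{-1}\ln\big[2\cosh\beta(z+\alpha\tau+b)\big]-\tau z .
$$

Write $\theta_j(q)=\beta\int_q^x\zeta_j([0,q'])\,dq'$. Direct substitution shows that the solution with this terminal value is

$$
\Phi_j\big(q,\;z+b+\alpha\tau[1-\theta_j(q)]\big)-\tau z+\frac\alpha2\tau^2\theta_j(q).
$$

Set $q=z=0$ and let $j\to\infty$. The functions $A_j$ converge, together with their derivatives, to $A=\partial_b\mathcal P(0,\cdot)$, and

$$
\partial_b\mathcal P(\tau,b)=A(b+\kappa\tau),\qquad\kappa=\alpha(1-\theta)\in[\alpha x_0,\alpha]. \tag{16}
$$

The function $A$ is odd. It is an averaged spin mean, and $A'/\beta$ is an averaged spin variance, so $0\le A'\le\beta$. Likewise, $|\partial_z\Phi_j|\le1$ and $0\le\partial_z^2\Phi_j\le\beta$.

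Put $u=h+\kappa\lambda$. By symmetry among the sites, $\mathbb E\langle s_N\rangle=\mathbb E\langle m(s)\rangle\to\lambda$. By step 3, this limit is also $\partial_b\mathcal P(\lambda,h)$. Hence

$$
\lambda=A(u). \tag{17}
$$

Next, $w\cdot y(s)/\sqrt N=z+\alpha(s_N-\lambda)+o(1)$. Differentiating $\partial_b\mathcal P_N$ in $\tau$ and using step 3, we find

$$
\kappa A'(u)=\partial_\tau\partial_b\mathcal P(\lambda,h)=\lim\beta\,\mathbb E\Big\langle(s_N^1-s_N^2)\,\frac{w\cdot y(s^1)}{\sqrt N}\Big\rangle ,
$$

where superscripts label replicas. By symmetry we may average the right side over all $N$ sites. The rows $w_i$ of $W$ satisfy $\sum_is_iw_i/\sqrt N=y(s)$, so the average is $(\beta/N)\,\mathbb E\langle[y(s^1)-y(s^2)]\cdot y(s^1)\rangle$. With Eq. (15), we obtain

$$
\kappa A'(u)=\alpha\theta'\le1-\eta. \tag{18}
$$

#### 6. Regularity uniformly in temperature

We claim that

$$
|A'(u_1)-A'(u_2)|\le C_*|u_1-u_2|^{1/2}, \tag{19}
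$$

with $C_*$ depending only on $\alpha$ and $x_0$.

By Eq. (15), $\theta_j(0)\le1$ for large $j$. Monotonicity then gives $\beta\zeta_j([0,q])(x-q)\le1$. Hence $\beta\zeta_j([0,q])\le\Gamma:=2/x_0$ for $q\le x_0/2$. Let

$$
r_0=\min\{\alpha x_0/2,\ (2\pi\Gamma)^{-2}\},\qquad f_r=\partial_z\Phi_j\Big(\frac{r_0-r}{\alpha},\cdot\Big),\quad0\le r\le r_0 .
$$

Then $f_{r_0}=A_j$ and $|f_r|\le1$. Equation (14) gives $\partial_rf_r=\frac12f_r''+d_rf_r'$, with a drift $|d_r|\le\Gamma$. In terms of the heat semigroup $T_r$,

$$
f_r=T_rf_0+\int_0^rT_{r-r'}(d_{r'}f'_{r'})\,dr' .
$$

For bounded $g$ we have $\|(T_rg)'\|_\infty\le r^{-1/2}\|g\|_\infty$ and $\|(T_rg)''\|_\infty\le r^{-1}\|g\|_\infty$. The Hölder-$\frac12$ seminorm of $(T_rg)'$ is thus at most $\sqrt2\,r^{-3/4}\|g\|_\infty$.

The quantity $F=\sup_{r\le r_0}\sqrt r\,\|f_r'\|_\infty$ is finite because $|f_r'|\le\beta$. It satisfies $F\le1+\pi\Gamma\sqrt{r_0}\,F$, so $F\le2$. The Hölder-$\frac12$ seminorm of $A_j'$ is therefore at most

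$$
C_*=\sqrt2\,r_0^{-3/4}+2\sqrt2\,\Gamma\int_0^{r_0}(r_0-r)^{-3/4}r^{-1/2}\,dr .
$$

Letting $j\to\infty$ proves Eq. (19).

#### 7. Conclusion

Reduce $\delta$ so that $\alpha C_*\sqrt{4\alpha\delta}\le\eta/2$. This choice does not depend on $\beta$ or $U$. Equation (17) gives $u>0$. We claim that $\kappa\lambda\le(1-\eta/2)u$.

If $u\ge2\alpha\lambda$, this follows from $\kappa\le\alpha$ and $\eta<1$. Otherwise $u<4\alpha\delta$, and Eqs. (17)–(19) give

$$
\kappa\lambda=\kappa\int_0^uA'\le\kappa uA'(u)+\alpha C_*u^{3/2}\le\Big(1-\frac\eta2\Big)u .
$$

It follows that $h=u-\kappa\lambda\ge\eta u/2$ and $u\ge\kappa\lambda\ge\alpha x_0\lambda$. Also $u\ge\lambda/\beta$, because $A'\le\beta$. Hence

$$
U'(\lambda)=\beta h\ge\frac\eta2\max\{1,\alpha x_0\beta\}\,\lambda\ge\frac\eta4\min\{1,\alpha x_0\}(1+\beta)\lambda .
$$

This proves Proposition 4 with $c=\eta\min\{1,\alpha x_0\}/12$. ∎

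### B. Proof of Theorem 3

Put $v=1-m^2$, $x=1/(1+\beta v)$, and $\vartheta=1-x\le\gamma$. Let $\mathcal N$ count the states of $\mathcal S_m$ with $|y(s)|^2\le xMQ_{11}$. Cramér's theorem gives

$$
\frac1N\ln\mathbb E\mathcal N\to S(m)-\frac\alpha2(x-1-\ln x)=\phi(m)+\frac{\alpha\beta vx}2 .
$$

Also $Z(\beta,m)\ge\mathcal Ne^{-\beta xMQ_{11}/2}$. By the Paley-Zygmund inequality and Eq. (5), it suffices to prove that $\mathbb E\mathcal N^2\le e^{o(N)}(\mathbb E\mathcal N)^2$.

Consider a pair with correlation $\rho$, and write $r=\rho^2$. For any $b\ge0$, both states are counted with probability at most

$$
e^{bxM}\big[(1+b)^2-b^2r\big]^{-M/2}.
$$

Take $b=(1-a)\vartheta/x$ with $a\in[0,1]$. Divided by the square of the one-state probability, this bound is $\exp[MD_a(\vartheta,r)+o(N)]$, where

$$
D_a(\vartheta,r)=-a\vartheta-\frac12\ln\big[(1-a\vartheta)^2-(1-a)^2\vartheta^2r\big].
$$

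By Eq. (6) and the superadditivity of $\mathcal I$, there are at most $\exp N[2S(m)-\mathcal I(vr)+o(1)]$ such pairs. It remains to show that

$$
\alpha\min_aD_a(\vartheta,r)\le\mathcal I(vr),\qquad0\le r\le1. \tag{20}
$$

The argument of the logarithm is a product of two positive affine functions of $\vartheta$, so $D_a$ is convex in $\vartheta$. It vanishes at $\vartheta=0$, together with its derivative. Hence $D_a/\vartheta$ is nonnegative and nondecreasing. With $\vartheta_1=\frac67(1+\varepsilon_1)$, the hypotheses give $\vartheta\le\vartheta_1$ and $\alpha\vartheta\le\frac76\vartheta_1$. Therefore

$$
\alpha D_a(\vartheta,r)\le\tfrac76D_a(\vartheta_1,r).
$$

First take $\varepsilon_1=0$ and $v=1$. Both $\mathcal I$ and $D_a$ are convex in $r$. On an interval of $r$, it is thus enough to check at the two endpoints that $\frac76D_a(\frac67,r)$ lies below a tangent of $\mathcal I$. The tangent at $r=\rho_*^2$ is

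$$
\ell(r)=\ln2-S(\rho_*)+\frac{\operatorname{artanh}\rho_*}{2\rho_*}\,(r-\rho_*^2),
$$

with $\ell(r)=r/2$ for $\rho_*=0$. The table lists $\ell(r)-\frac76D_a(\frac67,r)$ at the endpoints, rounded down.

| Interval of $r$ | $a$ | $\rho_*$ | Left endpoint | Right endpoint |
|---|---|---|---|---|
| $[0,\,1/3]$ | $0$ | $0$ | $0$ | $0.0028$ |
| $[1/3,\,0.6]$ | $1/6$ | $0.6$ | $0.0105$ | $0.0037$ |
| $[0.6,\,0.72]$ | $1/6$ | $0.8$ | $0.0130$ | $0.0054$ |
| $[0.72,\,0.9]$ | $1/3$ | $0.9$ | $0.0014$ | $0.0085$ |
| $[0.9,\,1]$ | $1/2$ | $0.9$ | $0.0036$ | $0.0149$ |

Now replace each entry by $\ell(vr)-\frac76D_a(\vartheta_1,r)$. The entry at $r=0$ remains exactly zero. The other nine remain positive if $\varepsilon_1$ and $\delta_1$ are small enough. This proves Eq. (20), and the stability statements follow from Eq. (3). ∎
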